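\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SG}{\Sigma_G}
\newcommand{\lis}{\operatorname{lis}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\NP}{\mathrm{NP}}

\title{Stable eigenvalues in sparse matrix spaces:\\ a sharp approximation threshold at one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a digraph $G$ on $n$ vertices, let $\sigma(G)$ be the largest number of eigenvalues that a real matrix with zero pattern $G$ can have in the open left half-plane. The pattern is stable when $\sigma(G)=n$. Po\c{c}as, Ramos and Pequito gave an efficiently testable Routh-Hurwitz condition that is necessary for stability, and showed that it is not sufficient. We determine how badly it can fail: for each odd $n\ge5$ it is satisfied by a strongly connected digraph with $\sigma(G)\le(n+3)/2$, which is within one of the smallest conceivable value. Next, we prove that for some $c>0$ it is $\NP$-hard to distinguish stable digraphs from those with $\sigma(G)\le(1-c)n$. Unless $\NP\subseteq\mathrm{BPP}$, every efficiently testable necessary condition therefore accepts patterns that miss stability by a constant fraction of the spectrum. Finally, a matching algorithm approximates $\sigma(G)$ within a factor of $1/2$, and we prove that this factor is optimal unless $\mathrm P=\NP$: for each fixed $\varepsilon\in(0,1/4)$, it is $\NP$-hard to distinguish $\sigma(G)\ge n-n^{\varepsilon}$ from $\sigma(G)\le(1/2+\varepsilon)n$. Both hardness results hold for strongly connected digraphs whose only odd cycle is a single self-loop.
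\end{abstract}

\section{Introduction}\label{sec:intro}

In a networked linear system, the designer often knows which states may interact before choosing the strength of any interaction. Structural systems theory, which goes back to Lin's work on controllability~\cite{lin}, asks what can be achieved with a given pattern. For stability, the question is whether some matrix with that pattern is Hurwitz.

Belabbas~\cite{belabbas} found a necessary and a sufficient condition in terms of vertex-disjoint cycles. For symmetric patterns the question is settled~\cite{kb}. For general patterns neither condition is exact, as small examples of Cavers~\cite{cavers} show, and closing the gap is stated as an open problem in~\cite{belabbas26}. The inertias attainable by a zero pattern have also been studied in combinatorial matrix theory; see, for example,~\cite{earl}.

The work closest to ours is that of Po\c{c}as, Ramos and Pequito~\cite{prp}. They strengthen Belabbas' necessary condition by using the whole Routh-Hurwitz table, and prove that each implication in
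\[
\text{peelable}\ \Longrightarrow\ \text{stable}\ \Longrightarrow\ \text{SCC-Routh-Hurwitz}\ \Longrightarrow\ \text{SCC-packable}
\]
is strict. They place the two necessary conditions in $\mathrm{RP}$ and show that the sufficient one, peelability, is $\NP$-complete. They leave open the complexity of stability itself, and with it the possibility that a better efficient test closes the gap. Static output feedback stabilization was recently proved $\NP$-hard~\cite{lofberg,acnt}, but those reductions encode an instance in prescribed numerical entries, and a zero pattern prescribes only zeros.

We measure the gap by the number $\sigma(G)$ of eigenvalues that can be placed simultaneously in the open left half-plane. A digraph that is covered by disjoint cycles has $\sigma(G)\ge n/2$. Thus the digraphs that pass the necessary conditions have $n/2\le\sigma(G)\le n$, and we ask how much of this range an efficient test can exclude.

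\paragraph*{Main contributions.}
First, the Routh-Hurwitz condition excludes essentially none of it. For every odd $n\ge5$ we exhibit a strongly connected Routh-Hurwitz digraph with $\sigma(G)\le(n+3)/2$ (Theorem~\ref{thm:rh}). The separation in~\cite{prp} asserts only that $\sigma(G)<n$.

Second, we prove that two gap problems are $\NP$-hard (Theorem~\ref{thm:main}):
\begin{align*}
\sigma(G)\ge n-n^\varepsilon\quad&\text{versus}\quad\sigma(G)\le(\tfrac12+\varepsilon)n &&\text{for each fixed }\varepsilon\in(0,\tfrac14),\\
G\text{ is stable}\quad&\text{versus}\quad\sigma(G)\le(1-c)n &&\text{for some absolute }c>0.
\end{align*}
By the first, the best constant factor within which $\sigma$ can be approximated in polynomial time is exactly $1/2$, unless $\mathrm P=\NP$. By the second, stability is $\NP$-hard. Moreover, unless $\NP\subseteq\mathrm{BPP}$, the strictness proved in~\cite{prp} for particular necessary conditions holds, with a linear margin, for every necessary condition testable in randomized polynomial time. We do not obtain the threshold $1/2$ under the promise of exact stability, and our constant $c$ is not explicit.

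The hardness proofs start from the 2-to-1 Games Theorem of Khot, Minzer and Safra and their coauthors~\cite{kms17,dkkms,kms}. The main difficulty is that all entries of the matrix are free, so that arbitrary cancellations must be controlled. We do this with a bound on the positive zeros of lacunary sums of polynomials (Lemma~\ref{lem:zeros}).

\paragraph*{Organization.}
Section~\ref{sec:prelim} collects definitions and the results we quote. Section~\ref{sec:count} gives the $1/2$-approximation and a way of counting stable eigenvalues, which Section~\ref{sec:rh} applies to the Routh-Hurwitz condition. Section~\ref{sec:zeros} proves the bound on positive zeros, and Section~\ref{sec:words} proves the hardness of an ordering problem. Section~\ref{sec:hard} combines them.

\section{Preliminaries and notation}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. Digraphs may have self-loops. For a digraph $G$ on $n$ vertices, the \emph{sparse matrix space} $\SG$ consists of the real $n\times n$ matrices $A$ with $a_{uv}=0$ whenever $u\to v$ is not an edge. The other entries are \emph{free}. Let $n_-(A)$ be the number of eigenvalues of $A$ with negative real part, counted with multiplicity; we use the same notation for the zeros of a polynomial. Put
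\[
\sigma(G)=\max_{A\in\SG}n_-(A),
\]
and call $G$ \emph{stable} if $\sigma(G)=n$. Small perturbations do not decrease $n_-$, so the maximum is attained on a nonempty open subset of $\SG$. To bound $\sigma(G)$ from above, we may therefore assume that $A$ is \emph{generic}, meaning that it avoids the zeros of finitely many given nonzero polynomials on $\SG$.

A \emph{cycle packing} is a family of vertex-disjoint cycles, and its size is the number of vertices covered. Let $\nu(G)$ be the largest such size. In the characteristic polynomial
\[
\chi_A(s)=\det(sI-A)=s^n+p_1s^{n-1}+\dots+p_n,
\]
the coefficient $p_k$ is the sum, over cycle packings of size $k$, of the product of the entries on the packing, with a factor $-1$ for each cycle.

Set $p_0=1$ and $p_k=0$ for $k\notin\{0,\dots,n\}$. The \emph{Hurwitz matrix} has entry $p_{2c-r}$ in row $r$ and column $c$. For $r\ge1$, let $B_{r,j}$ be its minor on rows $1,\dots,r$ and columns $1,\dots,r-1,r+j$, and let $B_{0,j}=p_{2j}$. We use the following terms from~\cite{prp}.
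\begin{itemize}
\item $G$ is \emph{packable} if it has cycle packings of all sizes $1,\dots,n$, and \emph{peelable} if these can be chosen with nested vertex sets.
\item $G$ is \emph{Routh-Hurwitz} if some $A\in\SG$ has $B_{r,j}\ne0$ for all $r,j\ge0$ with $r+2j\le n$. By \cite[Proposition~6]{prp}, this says that the Routh-Hurwitz table of $A$ is well-defined and has no zero in these positions.
\end{itemize}
The prefix SCC means that the property holds for each strongly connected component.

A \emph{2-to-1 game} consists of a bipartite multigraph with sides $X,Y$, a rational probability distribution on its edges, alphabets $\mathcal A,\mathcal B$, and for each edge $e$ a map $\pi_e:\mathcal A\to\mathcal B$ whose fibres have at most two elements. A labelling gives each $x\in X$ a label $\alpha_x\in\mathcal A$ and each $y\in Y$ a label $\beta_y\in\mathcal B$. It satisfies $e=xy$ if $\pi_e(\alpha_x)=\beta_y$. The \emph{value} is the maximum, over labellings, of the probability that an edge is satisfied.

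\begin{theorem}[2-to-1 Games Theorem~\cite{kms17,dkkms,bks,kms}]\label{thm:games}
For every $\delta\in(0,1/2)$ there are alphabets $\mathcal A,\mathcal B$ for which it is $\NP$-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.
\end{theorem}

We also need the following fact. It comes from applying the expander mixing lemma to the bipartite double cover of the $e$-th power of the Margulis--Gabber--Galil graph.

\begin{lemma}[see {\cite[Sections~2 and~8]{hlw}}]\label{lem:expander}
Fix $e\ge1$ and put $t=8^e$. For every perfect square $V$ one can construct, in time polynomial in $V$, a $t$-regular bipartite multigraph with $V$ vertices on each side, in which any $a$ vertices span at most $ta^2/V+0.9^e\,ta$ edges.
\end{lemma}

\section{Counting stable eigenvalues}\label{sec:count}

The algorithmic side of the threshold is elementary.

\begin{proposition}\label{prop:half}
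Every digraph satisfies $\nu(G)/2\le\sigma(G)\le\nu(G)$. A matrix $A\in\SG$ with entries in $\{0,\pm1\}$ and $n_-(A)\ge\nu(G)/2$ can be found in polynomial time.
\end{proposition}

\begin{proof}
Since $p_k=0$ for $k>\nu(G)$, at most $\nu(G)$ eigenvalues are nonzero. A largest cycle packing is found by solving an assignment problem, with weight $1$ on the edges and weight $0$ on the missing self-loops. Set all entries off this packing to zero. A cycle of length $m$ then contributes the factor $s^m+1$ or $s^m-1$, as we choose. If $m$ is even, one choice has no imaginary zero, and exactly half of its zeros lie on the left. If $m$ is odd, neither choice has an imaginary zero and their zeros are opposite, so one of them has more than half on the left.
\end{proof}

Our upper bounds use the next lemma. It is a form of the classical relation between inertia and the Cauchy index~\cite[Chapter~XV]{gantmacher}, and we prove the version we need.

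\begin{lemma}\label{lem:inertia}
Let $\Delta(x)=\prod_{i=1}^N(\lambda_i-x)$ be a real polynomial whose positive zeros are simple. Let $F$ be a real rational function such that $F(\infty)=0$ and $\Delta F$ is a polynomial. For real $a\ne0$ put
\begin{equation}\label{eq:chi}
\chi(s)=\Delta(-s^2)\bigl(s+a+sF(-s^2)\bigr).
\end{equation}
For each positive zero $\lambda$ of $\Delta$, let $r(\lambda)=\lim_{x\to\lambda}(\lambda-x)F(x)$, and let $\iota=\sum_{\lambda>0}\sgn r(\lambda)$. Then
\[
n_-(\chi)\le N+1+|\iota|.
\]
If $a>0$, then also $n_-(\chi)\ge1+2\,|\{\lambda>0:r(\lambda)>0\}|$.
\end{lemma}

\begin{proof}
Replacing $a$ by $-a$ negates the zeros of $\chi$. We study $a>0$ and bound the absolute difference between the numbers of zeros in the two open half-planes.

Write $sF(-s^2)=u/v$ in lowest terms, with $v$ monic. This function is odd, so the zeros of $v$ are symmetric under $s\mapsto-s$. So are those of the polynomial $\Delta(-s^2)/v$, which thus contributes nothing to the difference. The remaining factor of $\chi$ is $g_a=(s+a)v+u$. It has no zero on the imaginary axis, because there either $v=0\ne u$ or $\operatorname{Re}(g_a/v)=a$. Hence we may count its zeros in the limit $a\to+\infty$.

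One zero is $-a+O(1)$, and the others tend to the poles of $u/v$. If $u/v\sim\kappa(s-s_0)^{-m}$ at a pole $s_0$, the $m$ zeros near $s_0$ are
\[
s_0+(1+o(1))(-\kappa/a)^{1/m},
\]
one for each $m$-th root. The poles off the imaginary axis contribute equally to both half-planes. At $s_0=\pm i\sqrt\lambda$ with $\lambda>0$ we have $m=1$ and $\kappa=r(\lambda)/2$, so the zero lies on the left exactly when $r(\lambda)>0$. If $0$ is a pole, then $m$ is odd and $\kappa$ is real, so its contribution to the difference is $\pm1$.

This proves the lower bound, and shows that the difference is at most $2|\iota|+2$ in absolute value. Since $\deg\chi=2N+1$ and $n_-(\chi)$ is an integer, the upper bound follows.
\end{proof}

\section{The Routh-Hurwitz condition guarantees only about half}\label{sec:rh}

A Routh-Hurwitz digraph has $p_n\not\equiv0$, so Proposition~\ref{prop:half} gives $\sigma(G)\ge(n+1)/2$ when $n$ is odd. This is almost all that the condition implies.

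\begin{theorem}\label{thm:rh}
For every odd $n\ge5$ there is a strongly connected Routh-Hurwitz digraph $G$ on $n$ vertices with $\sigma(G)\le(n+3)/2$.
\end{theorem}

\begin{proof}
Let $n=2m+1$. Take the path $0\to1\to\dots\to2m-1$, a self-loop at $0$, an edge from each odd vertex to $0$, and one more vertex $z$ with edges $0\to z\to1$. This digraph is strongly connected, and all its cycles pass through $0$. There is one cycle of each length, and the cycle of length $2j+1\ge3$ is the cycle of length $2j$ diverted through $z$.

Put $e_j=p_{2j+1}$ for $0\le j\le m$, and $\mu=a_{01}/(a_{0z}a_{z1})$. Then $p_{2j}=\mu e_j$ for $j\ge1$, and $\mu,e_0,\dots,e_m$ can take arbitrary nonzero values. Define $\Delta$ by $e_0\Delta(-s^2)=\sum_je_js^{2m-2j}$. We obtain
\[
\chi_A(s)=e_0(1+\mu s)\Delta(-s^2)+(1-\mu e_0)s^n .
\]
This has the form~\eqref{eq:chi} with $N=m$, $a=e_0$ and $F(x)=(1-\mu e_0)\bigl((-x)^m/\Delta(x)-1\bigr)$. For generic $A$ the zeros of $\Delta$ are simple. The numbers $r(\lambda)=-(1-\mu e_0)(-\lambda)^m/\Delta'(\lambda)$ then alternate in sign along the positive zeros. Hence $|\iota|\le1$, and Lemma~\ref{lem:inertia} gives $\sigma(G)\le m+2$.

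To see that $G$ is Routh-Hurwitz, take $\mu=2$ and $e_j=\tau^{j^2}$ with $\tau>0$ small, and set $e_j=0$ outside $0\le j\le m$. Clearly $B_{0,j}\ne0$ for $2j\le n$. Row $2i-1$ of the Hurwitz matrix is $(e_{c-i})_c$. Row $2i$ is twice this row minus the $i$-th unit vector.

Let $r\ge1$, $r+2j\le n$ and $h=\lfloor r/2\rfloor$. Reducing the even rows to unit vectors and expanding along them gives
\[
B_{r,j}=\pm\det\bigl[e_{c_l-i}\bigr]_{i,l=1}^{r-h},\qquad (c_1,\dots,c_{r-h})=(h+1,\dots,r-1,\ r+j).
\]
The diagonal entries are $e_h,\dots,e_h,e_{h+j}$, and they are nonzero because $h+j\le m$. A permutation $\pi$ contributes either $0$ or $\pm\tau^{\sum_i(c_{\pi(i)}-i)^2}$. By the rearrangement inequality, the identity is the unique minimizer of this exponent. So $B_{r,j}\neq0$ for all small $\tau$.
\end{proof}

\section{Positive zeros of lacunary sums}\label{sec:zeros}

Consider a sum $\sum_{j=0}^kx^{jD}Q_j(x)$ with $D$ large. As $x$ grows, one expects the terms to dominate in the order of their indices, each contributing only those roots that lie in its own range of dominance. Cancellation can create further zeros. We show that it creates few, unless two roots of the $Q_j$ are at relative distance comparable to $1/D$.

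We begin with a local count. The proof is the usual argument by division and differentiation, as used for fewnomials in~\cite{lrw}.

\begin{lemma}\label{lem:rolle}
Let $a_1,\dots,a_r$ be distinct reals, $c_1,\dots,c_r$ nonzero reals, and $m_1,\dots,m_r$ nonnegative integers. Then $\sum_ic_iz^{m_i}e^{a_iz}$ has at most $m_1+3(2^{r-1}-1)$ real zeros, counted with multiplicity.
\end{lemma}

\begin{proof}
More generally, let $\varphi=\sum_{i=1}^rz^{m_i}e^{a_iz}q_i(z)$, where $m_i\in\mathbb Z$ and the $q_i$ are nonzero real polynomials of degree less than $b$. Let $Z(\varphi)$ be the order of $\varphi$ at $0$, negative at a pole, plus the number of its nonzero real zeros with multiplicity. We prove by induction on $r$ that
\[
Z(\varphi)\le m_1-1+(3\cdot2^{r-1}-2)b .
\]
The lemma is the case $b=1$.

The bound is clear for $r=1$. For $r>1$, let $\psi=z^{-m_r}e^{-a_rz}\varphi$. Then $\psi^{(b)}$ has the same form, with $r-1$ terms, exponents $m_i-m_r-b$, and nonzero polynomials of degree less than $2b$. Each differentiation lowers $Z$ by at most three: one at the origin and, by Rolle's theorem, one on each half-line. Therefore
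\[
Z(\varphi)\le m_r+3b+Z(\psi^{(b)})\le m_r+3b+(m_1-m_r-b)-1+(3\cdot2^{r-2}-2)\,2b,
\]
which is the stated bound.
\end{proof}

In the next lemma, it is essential that the additive term does not depend on the degree $d$.

\begin{lemma}\label{lem:zeros}
For all $k,d\ge1$ there is an integer $\Lambda>d$ with the following property. Let $Q_0,\dots,Q_k$ be nonzero real polynomials of degree at most $d$, and let $D\ge\Lambda$ be an integer such that
\begin{equation}\label{eq:nonres}
D\,|\alpha/\beta-1|\notin[1/\Lambda,\Lambda]\quad\text{for all nonzero complex roots $\alpha,\beta$ of }Q_0\cdots Q_k.
\end{equation}
Then there are disjoint, possibly empty, intervals $I_0,\dots,I_k\subset(0,\infty)$, arranged from left to right, such that the number of distinct positive zeros of $\sum_jx^{jD}Q_j(x)$ is at most
\[
3\cdot2^k+\sum_{j=0}^k\#\{\text{roots of $Q_j$ with modulus in $I_j$}\}.
\]
Here the roots of $Q_j$ are counted with multiplicity.
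\end{lemma}

\begin{proof}
Suppose not. Choose a counterexample for each $\Lambda>d$ and let $\Lambda\to\infty$, so that $D\to\infty$. We pass to subsequences finitely many times, so that each quantity considered either converges or tends to infinity in modulus.

The sum is nonzero and has at most $(k+1)(d+1)$ monomials. By Descartes' rule, we may assume that its number of positive zeros is constant, as are the degrees of the $Q_j$. Put two positive zeros $x,x'$ in the same \emph{cluster} if $D\log(x'/x)$ stays bounded, and choose a representative $\xi$ of each cluster.

\emph{The zeros in one cluster.} For a root $\alpha$ of some $Q_j$, put $\zeta_\alpha=D(\alpha/\xi-1)$, and call $\alpha$ \emph{near} $\xi$ if $\zeta_\alpha$ stays bounded. If $\alpha$ and $\beta$ are both near $\xi$, then $D|\alpha/\beta-1|=(1+o(1))|\zeta_\alpha-\zeta_\beta|$ is bounded. By~\eqref{eq:nonres} it tends to zero. Thus all near roots have the same limit $\zeta=\lim\zeta_\alpha$, which is real because the conjugate of a near root is near. Set $\zeta=0$ if there are no near roots.

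Let $m_j(\xi)$ be the number of roots of $Q_j$ near $\xi$. Writing $Q_j=\kappa_j\prod_\alpha(x-\alpha)$, define
\[
W_j(\xi)=|\kappa_j|\,\xi^{jD}\prod_\alpha\bigl(|\xi-\alpha|+\xi/D\bigr).
\]
Substitute $x=\xi(1+z/D)$. Then $(x/\xi)^{jD}\to e^{jz}$ and
\[
\frac{x-\alpha}{|\xi-\alpha|+\xi/D}=\frac{z-\zeta_\alpha}{|\zeta_\alpha|+1}.
\]
The last expression tends to $(z-\zeta)/(|\zeta|+1)$ if $\alpha$ is near $\xi$, and to a constant of modulus one otherwise. Let $J(\xi)$ be the nonempty set of those $j$ for which $W_j(\xi)/\max_iW_i(\xi)$ has a nonzero limit. Locally uniformly in $z\in\mathbb C$,
\[
\frac{\sum_jx^{jD}Q_j(x)}{\max_iW_i(\xi)}\longrightarrow\sum_{j\in J(\xi)}c_j(z-\zeta)^{m_j(\xi)}e^{jz},
\]
where the $c_j$ are real and nonzero. The zeros in the cluster correspond to bounded real values of $z$. Put $j(\xi)=\min J(\xi)$. By Hurwitz's theorem and Lemma~\ref{lem:rolle}, the number of zeros in the cluster is at most
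\begin{equation}\label{eq:cluster}
m_{j(\xi)}(\xi)+3\bigl(2^{|J(\xi)|-1}-1\bigr).
\end{equation}

\emph{Comparing clusters.} Let $\xi<\xi'$ represent different clusters, so that $\tau=D\log(\xi'/\xi)\to\infty$. The numbers $|\xi-\alpha|+\xi/D$ and $|\xi'-\alpha|+\xi'/D$ are both at least $\xi/D$, and they differ by at most $2(\xi'-\xi)$. Their ratio, in either order, is therefore at most
\[
1+2D(e^{\tau/D}-1)\le(1+2\tau)e^{\tau/D}=e^{o(\tau)}.
\]
Hence $W_j(\xi')/W_j(\xi)=e^{(j+o(1))\tau}$. If $j\in J(\xi)$ and $j'\in J(\xi')$, then
\[
e^{(j'-j+o(1))\tau}=\frac{W_j(\xi)}{W_{j'}(\xi)}\cdot\frac{W_{j'}(\xi')}{W_j(\xi')}
\]
is bounded away from zero, which forces $j\le j'$.

It follows that $j(\xi)$ is nondecreasing in $\xi$ and that $\sum_\xi(|J(\xi)|-1)\le k$. So the second terms in~\eqref{eq:cluster} add up to less than $3\cdot2^k$. Let $I_j$ be the convex hull of the moduli of the roots that are near some $\xi$ with $j(\xi)=j$. For large $\Lambda$ these intervals are disjoint and arranged from left to right. Summing~\eqref{eq:cluster} then gives the bound of the lemma, a contradiction.
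\end{proof}

\section{Ordering letters is NP-hard}\label{sec:words}

The intervals in Lemma~\ref{lem:zeros} select an increasing sequence of root moduli. This suggests the combinatorial problem from which we shall reduce.

\begin{definition}
Let $\omega=u_1\cdots u_k$ be a word over an alphabet $U$, and let $p:U\to\R$. We write $\lis_p(\omega)$ for the largest $l$ such that $p(u_{j_1})<\dots<p(u_{j_l})$ for some $j_1<\dots<j_l$.
\end{definition}

\begin{proposition}\label{prop:words}
For every $\gamma\in(0,1)$ there are integers $k,K\ge1$ for which it is $\NP$-hard to distinguish the following cases, given a finite alphabet $U$ and a list of words of length $k$ over $U$.
\begin{itemize}
\item \textup{Yes:} some $p:U\to\R$ gives $\lis_p(\omega)\ge K$ for every word in the list.
\item \textup{No:} for every $p:U\to\R$, the average of $\lis_p(\omega)$ over the list is at most $\gamma K$.
\end{itemize}
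\end{proposition}

Guruswami et al.~\cite{ghmrc} derived optimal hardness for ordering problems, with imperfect completeness, from the Unique Games Conjecture. Bhangale and Khot~\cite{bk} obtained unconditional hardness for maximum acyclic subgraph from the work behind Theorem~\ref{thm:games}. We give a direct reduction. It encodes labels by lexicographic orders with reversed coordinates, a known source of permutations with short common subsequences~\cite{bbh}. Recent preprints give $d$-to-1 games with perfect completeness~\cite{fmw,openai}; the last step of our proof allows us to do without them.

\begin{proof}
\emph{Constants.} Put $\eta=\gamma/10$ and fix an integer $g\ge8/\eta$. Choose $t=8^e$ so large that $\kappa=\lceil0.9^et\rceil+1$ satisfies $4\kappa/t\le\eta$. Choose $\delta>0$ with $24g\delta\le\eta^2$ and $3\delta\le1/t^2$; in particular $\delta\le\eta$. Take a game from Theorem~\ref{thm:games}. Let $q=\max(|\mathcal A|,|\mathcal B|,t)$ and regard $\mathcal B$ as a subset of $[q]$. Fix an even integer $m\ge(q/\delta)^2$ and an integer $H\ge2q/\eta$. Put $Z=[Hq^2]^q$ and $K=m|Z|/2$.

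For $\beta\in[q]$, let $<_\beta$ be the lexicographic order on $Z$ in which coordinate $\beta$ is compared in reverse. For $T\subseteq Z$, let $T_\beta$ be the word that lists $T$ in this order. Two points that differ only in coordinate $\beta$ are ordered oppositely by $<_\beta$ and by any other $<_{\beta'}$. So a set on which two of the orders agree has at most $|Z|/(Hq^2)$ elements. Given $p$, choose a longest increasing subsequence of each $T_\beta$. Any two of them intersect in such a set, and inclusion-exclusion gives
\begin{equation}\label{eq:orders}
\sum_{\beta\in[q]}\lis_p(T_\beta)\le|T|+|Z|/H .
\end{equation}

\emph{A random word.} For every $j\in[m]$ and $y\in Y$ take a copy $Z^{j,y}$ of $Z$; the elements of these copies are letters. Sample $x\in X$ from the marginal of the edge distribution, and then $m$ independent edges $e_j=xy_j$ conditioned on $x$. Colour the elements of $\mathcal A$ independently and uniformly with colours from $[g]$. The \emph{block} of $\alpha\in\mathcal A$ is the concatenation
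\[
Z^{1,y_1}_{\pi_{e_1}(\alpha)}\ Z^{2,y_2}_{\pi_{e_2}(\alpha)}\cdots Z^{m,y_m}_{\pi_{e_m}(\alpha)} .
\]
The word $\omega$ lists all the blocks in order of nondecreasing colour, with ties broken in a fixed way. It has $2K$ distinct letters, so $\lis_p(\omega)\le2K$ for all $p$.

Suppose that a labelling has value at least $1-\delta$. Order the letters first by $j$, then by $y$, and within $Z^{j,y}$ by $<_{\beta_y}$. With probability at least $1-2\delta$, at least half of the sampled edges are satisfied. The block of $\alpha_x$ then has an increasing subsequence of length $K$.

\emph{Games of small value.} Suppose that the value is at most $\delta$, and fix any $p$. Sort each $Z^{j,y}$ by $p$ and cut it into $H$ consecutive chunks of equal size. The \emph{location} of a chunk is its smallest $p$-value. If $T$ is the $h$-th chunk, put $\mu_{j,y}(h,\beta)=\lis_p(T_\beta)/|Z|$. By~\eqref{eq:orders},
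\[
\sum_{h,\beta}\mu_{j,y}(h,\beta)\le2,\qquad\text{and clearly}\qquad \bar\mu_{j,y}(\beta):=\sum_h\mu_{j,y}(h,\beta)\le1 .
\]
Given the sampled edges, create an \emph{atom} for each triple $(j,h,\alpha)$. It has label $\alpha$, mass $\mu_{j,y_j}(h,\pi_{e_j}(\alpha))/m$, and the location of the $h$-th chunk of $Z^{j,y_j}$. The fibres of each $\pi_e$ have size at most two, so the total mass is at most $4$. Let $\rho$ be the largest total mass carried by one label.

We claim that $\E\rho\le3\delta$. Given $x$, the mass of label $\alpha$ is the average of the $m$ independent variables $\bar\mu_{j,y_j}(\pi_{e_j}(\alpha))\in[0,1]$. Its expected distance from its conditional mean is at most $1/\sqrt m$. Let $\alpha_x$ maximize this conditional mean. For fixed $j$, we can label each $y$ at random so that it receives $\beta\in\mathcal B$ with probability at least $\bar\mu_{j,y}(\beta)/2$. Since the value is at most $\delta$, this shows that $\E\,\bar\mu_{j,y_j}(\pi_{e_j}(\alpha_x))\le2\delta$. Hence $\E\rho\le2\delta+q/\sqrt m\le3\delta$.

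Consider an increasing subsequence of $\omega$. Let $J_\alpha$ be the convex hull of the $p$-values of its part in the block of $\alpha$. The nonempty $J_\alpha$ are disjoint and ordered as the blocks are. Call an atom of label $\alpha$ \emph{used} if its location lies in $J_\alpha$. In each copy of $Z$, the letters with $p$-value in $J_\alpha$ form whole chunks and parts of at most two more. Therefore
\begin{equation}\label{eq:used}
\frac{\text{length of the subsequence}}{2K}\le\text{mass of the used atoms}+\frac{2q}H .
\end{equation}

Before the colouring is sampled, sort the atoms by location and cut them into $g$ consecutive strips of equal mass, splitting atoms where necessary. A \emph{cell} is a pair consisting of a strip and a colour. Of two used atoms with different colours, the one with the smaller colour has the smaller location. So the cells containing used atoms form a chain in $[g]^2$, and there are fewer than $2g$ of them.

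Over the colouring, each cell has expected mass at most $4/g^2$. The sum of the variances of all cell masses is at most
\[
\sum_{\text{strips}}\ \sum_\alpha(\text{mass of label $\alpha$ in the strip})^2\le4\rho .
\]
By Cauchy--Schwarz, the expected largest mass of a set of at most $2g$ cells is at most $8/g+\sqrt{8g\rho}$. Averaging over the edges and using~\eqref{eq:used}, we get
\[
\frac{\E\lis_p(\omega)}{2K}\le\frac8g+\sqrt{24g\delta}+\frac{2q}H\le3\eta .
\]

The distribution of $\omega$ has polynomial support and can be computed in polynomial time. By rounding its probabilities, we obtain a list $\mathcal W$ of polynomial length whose uniform distribution is within total variation distance $\delta$ of it. If the game has small value, the average of $\lis_p$ over $\mathcal W$ is at most $8\eta K$ for every $p$. If it has large value, some $p$ gives $\lis_p\ge K$ for all but a fraction $3\delta\le1/t^2$ of the words. Call the exceptions \emph{bad}.

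\emph{Repairing the bad words.} Take the graph of Lemma~\ref{lem:expander} with $V=|\mathcal W|^2$. Write a word of $\mathcal W$ on each of its $tV$ edges, using all entries of the list equally often. At each vertex, number the incident edges from $1$ to $t$, and create $\kappa$ \emph{reserves}, each consisting of $m$ new copies of $Z$. To list a reserve in order $\beta$ means to list its copies one after another, each in the order $<_\beta$. Append to the word on an edge the $2\kappa$ reserves at its endpoints, each in the order given by the number of the edge at that endpoint. The resulting words form our instance. Their common length $k$ depends only on $\gamma$.

By~\eqref{eq:orders}, the values of $\lis_p$ on the $t$ listings of one reserve add up to at most $2m|Z|=4K$. Since $\lis_p$ is subadditive under concatenation, the reserves raise its average by at most $2V\kappa\cdot4K/(tV)\le2\eta K$. A game of small value thus gives an average of at most $10\eta K=\gamma K$.

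For a game of large value, let $F$ be a set of edges carrying bad words, so that $|F|\le V/t$. Suppose that $F$ touches $a$ vertices and that $\kappa a<|F|$. Then $a\le V/t$, and Lemma~\ref{lem:expander} gives $|F|\le a+(\kappa-1)a$, a contradiction. By Hall's theorem, each edge with a bad word can be assigned its own reserve at one of its endpoints. Define $p$ on that reserve to be increasing in the order used by the edge. Now every word has $\lis_p\ge K$.
\end{proof}

\section{Exceeding one half is NP-hard}\label{sec:hard}

We now turn a list of words into a digraph. Each letter is represented by a polynomial with free coefficients, whose roots play the role of the position of the letter. Each word is represented by a lacunary sum of these polynomials. By Lemma~\ref{lem:zeros}, such a sum can change sign many times only if the positions increase along much of the word, apart from a few exceptional values of $D$. The sum drives a chain of oscillators, and each sign change allows one more oscillator to be damped in excess of those that become unstable. Many chains can share one sum, so the chains can make up almost all of the digraph. Oscillators with distinct frequencies and a rank-one coupling also appear, with prescribed entries, in the reduction of~\cite{acnt}.

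\subsection{The construction}

A \emph{network} is a digraph $\Gamma$ on $N$ nodes, some marked as inputs and some as outputs. It defines a digraph $G$ on $n=2N+1$ vertices: a root $0$, and two vertices $v,v'$ for each node $v$. The edges of $G$ are
\begin{itemize}
\item the self-loop at $0$, and $v\to v'$ for every node $v$;
\item $u'\to v$ for every edge $u\to v$ of $\Gamma$, including self-loops;
\item $0\to v$ for every input $v$, and $v\to0$ for every output $v$.
\end{itemize}
Without its self-loop, $G$ is bipartite, with the root and the primed vertices on one side.

A matrix in $\SG$ has the form
\[
A=\begin{pmatrix}-a&b^{\mathsf T}&0\\ c&0&\Theta\\ 0&M'&0\end{pmatrix},
\]
where $\Theta$ is diagonal, $M'\in\Sigma_\Gamma$, and $b$ and $c$ are supported on the inputs and the outputs, respectively. The matrix $M=-\Theta M'$ ranges over all of $\Sigma_\Gamma$. Taking Schur complements shows that $\chi_A$ is given by~\eqref{eq:chi}, with
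\[
\Delta(x)=\det(M-xI),\qquad F(x)=\phi(x)\,c,\qquad \phi(x)=b^{\mathsf T}(xI-M)^{-1}.
\]
We call $\phi_v$ the \emph{signal} at node $v$. The signals satisfy $x\phi_v=b_v+\sum_u\phi_uM_{uv}$.

A \emph{register} of length $L$ is a path $1\to\dots\to L$ in $\Gamma$. A \emph{closed} register also has the edges $L\to i$ for all $i\in[L]$; an \emph{open} register does not. Let $g_i$ be the part of $b_i+\sum_u\phi_uM_{ui}$ that comes from $b_i$ and from nodes outside the register, and let $\kappa_i=\prod_{j=i}^{L-1}M_{j,j+1}$. Multiplying the equation of node $i$ by $\kappa_ix^{i-1}$ and summing gives
\begin{equation}\label{eq:register}
\phi_L(x)=\frac{1}{P(x)}\sum_{i=1}^L\kappa_ix^{i-1}g_i(x),\qquad P(x)=x^L-\sum_{i=1}^L\kappa_iM_{Li}x^{i-1}.
\end{equation}
Here $P$ is the characteristic polynomial of the register. It equals $x^L$ for an open register, and can be any monic polynomial of degree $L$ for a closed one.

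Fix $\gamma$, and take an instance of Proposition~\ref{prop:words} in which every letter occurs in some word. Choose an integer $w$ with
\begin{equation}\label{eq:w}
\gamma Kw\ge1+3\cdot2^k .
\end{equation}
Put $d=k(w+1)$, let $\Lambda$ be given by Lemma~\ref{lem:zeros}, and set
\[
S=\lceil(k+1)^2d^2/\gamma\rceil,\qquad\mathcal D=\{\Lambda^3,\Lambda^6,\dots,\Lambda^{3S}\}.
\]
All these constants depend only on $\gamma$. The network has a further parameter $R\ge1$. It comes in an \emph{open version}, in which all registers are open, and a \emph{closed version}, in which all are closed. Every register node is an output. There are three kinds of gadget.

\emph{Letter gadgets.} Each letter $u$ has a register of length $w+1$, all of whose nodes are inputs. By~\eqref{eq:register}, the signal at its last node is $N_u/P_u$. Here $N_u$ is an arbitrary polynomial of degree at most $w$, and $P_u$ is the characteristic polynomial of the register.

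\emph{Word gadgets.} Each pair $(\omega,D)$, where $\omega=u_1\cdots u_k$ is an entry of the list and $D\in\mathcal D$, has a register of length $kD+1$. Its first node is an input. For $j\in[k]$, its node $jD+1$ receives an edge from the last node of the register of $u_j$. The signal at its last node is
\begin{equation}\label{eq:signal}
f=\frac{\Phi}{P},\qquad\Phi(x)=y_0+\sum_{j=1}^ky_jx^{jD}\frac{N_{u_j}(x)}{P_{u_j}(x)}.
\end{equation}
The characteristic polynomial $P$ and the arbitrary reals $y_j$ belong to this gadget alone. Let $|\omega|_*$ be the number of distinct letters in $\omega$, and put
\[
B=\begin{cases}0&\text{in the open version,}\\ kD+1+2(w+1)|\omega|_*&\text{in the closed version,}\end{cases}
\qquad \ell=B+Kw .
\]

\emph{Probes.} Each word gadget has $R$ probes. A probe is a path of $\ell$ nodes, each with a self-loop in $\Gamma$. Its first node receives an edge from the last node of the word gadget, and its last node is an output. If its diagonal entries in $M$ are $\lambda_1,\dots,\lambda_\ell$, then it contributes
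\begin{equation}\label{eq:probe}
\frac{\kappa f(x)}{(x-\lambda_1)\cdots(x-\lambda_\ell)}
\end{equation}
to $F$, where $\kappa$ is an arbitrary real belonging to this probe.

Every node can be reached from an input, and from every node there is a walk of positive length to an output. Hence $G$ is strongly connected. The matrix $M$ is block triangular. Its eigenvalues are the roots of the register polynomials and the diagonal entries of the probes. We write $N_0$ for the number of register nodes, which does not depend on $R$, and $C$ for the number of probes.

\subsection{From increasing subsequences to stable eigenvalues}

The next proof produces sign changes by letting different terms dominate at different scales, as in the standard Newton polygon construction.

\begin{lemma}\label{lem:yes}
For a \textup{Yes} instance, $\sigma(G)\ge n-2N_0$ in the open version, and $G$ is stable in the closed version.
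\end{lemma}

\begin{proof}
We may assume that the function $p$ of the Yes case takes positive integer values. For a large real $T$, choose
\[
N_u(x)=\prod_{i=1}^w\bigl(xT^{-p(u)}-i-\tfrac12\bigr).
\]
In the closed version, fix all register polynomials, independently of $T$, so that their roots are simple, pairwise distinct, and contained in $(0,1)$. Surround these roots by disjoint closed intervals in $(0,1)$.

We first show that each word gadget can be given a signal $f$ with at least $\ell$ sign changes on $(0,\infty)$. Choose $j_1<\dots<j_K$ such that the integers $q_t=p(u_{j_t})$ increase strictly. Put $\theta_0(q)=0$ and, for $t\in[K]$,
\[
\theta_t(q)=\beta_t+j_tDq+w\max(q-q_t,0)-(w+1)q .
\]
Since $D>w+1$, each difference $\theta_t-\theta_{t-1}$ is strictly increasing. Choose the constants $\beta_t$ successively so that this difference vanishes at $q_t-\frac12$. Then $\theta_t$ is strictly the largest of these functions at $q_t$, and $\theta_0$ is strictly the largest at $0$. In particular, every $\beta_t$ is negative.

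Set $y_0=1$ and $y_{j_t}=T^{\beta_t}$, and set the other $y_j$ to zero. At $x=iT^q$, with $i\in[w+1]$ and $q$ a positive integer, the term of $\Phi$ with index $j_t$ has order exactly $T^{\theta_t(q)}$ as $T\to\infty$. For large $T$, this term therefore determines the sign of $\Phi$ at the points $iT^{q_t}$, $i\in[w+1]$, and it alternates along them. These $K$ groups of points lie in disjoint intervals, and give $Kw$ sign changes of $f$ on $(1,\infty)$.

The closed version needs $B$ more. At any fixed point other than a root of a letter polynomial $P_u$, we have $\Phi\to1$ as $T\to\infty$. So for large $T$, the function $\Phi$ is positive at the endpoints of all the chosen intervals and at the roots of $P$. Fix one $T$ that works for all gadgets. Perturb the $y_j$ slightly, keeping all these strict inequalities, so that $\sum_{j:u_j=u}y_jx^{jD}$ is nonzero at the roots of $P_u$ for each letter $u$ of $\omega$. The roots of $N_u$ exceed $1$, so each root of such a $P_u$ is now a simple pole of $f$. On the interval around it, $f$ has the same sign at both ends and hence changes sign at least twice. On the interval around a root of $P$, it changes sign at least once. This gives $B$ sign changes in $(0,1)$.

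For each probe, choose $0<\lambda_1<\dots<\lambda_\ell$ at which $f$ is finite, nonzero and alternating in sign. These are open conditions, so we can make all nonzero eigenvalues of $M$ distinct. By~\eqref{eq:probe},
\begin{equation}\label{eq:residue}
r(\lambda_i)=-\kappa f(\lambda_i)\Big/\prod_{i'\ne i}(\lambda_i-\lambda_{i'}).
\end{equation}
The denominators also alternate, so a suitable sign of $\kappa$ makes all the $r(\lambda_i)$ positive. With $a=1$, Lemma~\ref{lem:inertia} gives $n_-(A)\ge1+2(N-N_0)=n-2N_0$.

In the closed version, all $N$ eigenvalues of $M$ are simple and positive. If $v_\lambda$ and $z_\lambda$ are right and left eigenvectors with $z_\lambda^{\mathsf T}v_\lambda=1$, then
\[
r(\lambda)=-(b^{\mathsf T}v_\lambda)(z_\lambda^{\mathsf T}c).
\]
Each register eigenvalue is a pole of a signal $N_u/P_u$ or $f$, so it has $b^{\mathsf T}v_\lambda\ne0$. No edge leads from a probe to a register. Hence $z_\lambda$ vanishes on the register nodes when $\lambda$ is a probe eigenvalue, while the restrictions of the other $z_\lambda$ to these nodes form a basis of $\R^{N_0}$. All register nodes are outputs. We can therefore choose $c$ on them so that $r(\lambda)=1$ for every register eigenvalue, without changing $r$ at the probe eigenvalues. Lemma~\ref{lem:inertia} now gives $n_-(A)=2N+1$.
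\end{proof}

\subsection{From stable eigenvalues to increasing subsequences}

\begin{lemma}\label{lem:no}
For a \textup{No} instance, $\sigma(G)\le N+1+3\gamma N$ in the open version, and $\sigma(G)\le n-(1-3\gamma)KwC$ in the closed version.
\end{lemma}

\begin{proof}
Take a generic $A\in\SG$ with $n_-(A)=\sigma(G)$. We may assume that all its free entries are nonzero and that the nonzero eigenvalues of $M$ are simple. Then all the $y_j$ are nonzero, and each $N_u$ has exactly $w$ complex roots, none of them zero. For each letter $u$, let $p(u)$ be the modulus of one of these $w$ roots, chosen uniformly at random.

Define the \emph{gain} of a probe as $\bigl|\sum_{\lambda_i>0}\sgn r(\lambda_i)\bigr|$. It is at most $\ell=B+Kw$. By~\eqref{eq:residue}, the signs in this sum alternate on any interval containing no zero or pole of $f$. Hence the gain is also at most one more than the number of distinct positive zeros and poles of $f$.

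Fix a word $\omega$, and let $Q$ be the product of the $P_u$ over its distinct letters. By~\eqref{eq:signal},
\[
f=\frac{1}{PQ}\sum_{j=0}^kx^{jD}Q_j,\qquad Q_0=y_0Q,\qquad Q_j=y_jN_{u_j}\frac{Q}{P_{u_j}}\quad(j\ge1).
\]
The $Q_j$ are nonzero polynomials of degree at most $d$, and their roots are the same for all $D\in\mathcal D$. Consecutive elements of $\mathcal D$ have ratio $\Lambda^3$, so an ordered pair of roots violates~\eqref{eq:nonres} for at most one $D$. There are at most $(k+1)^2d^2\le\gamma S$ pairs. Thus~\eqref{eq:nonres} holds for all but a fraction $\gamma$ of the elements of $\mathcal D$.

Suppose that it holds for $D$, and take the intervals $I_j$ of Lemma~\ref{lem:zeros}. They are disjoint, so each nonzero root of $Q$ is counted at most once in the bound of that lemma. The roots counted in this way, together with the positive poles of $f$, number at most $B$. Indeed, they number at most $\deg P+2\deg Q$ in the closed version, and $P$ and $Q$ are monomials in the open version.

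The other roots counted are roots of the $N_{u_j}$. For every outcome of $p$, the indices $j\ge1$ with $p(u_j)\in I_j$ form an increasing subsequence of $\omega$. Therefore
\[
\sum_{j=1}^k\#\{\text{roots of $N_{u_j}$ with modulus in $I_j$}\}=w\sum_{j=1}^k\Pr[p(u_j)\in I_j]\le w\,\E\lis_p(\omega).
\]
By~\eqref{eq:w}, each probe of this gadget has gain at most $B+\gamma Kw+w\,\E\lis_p(\omega)$.

Now average the quantity $\text{gain}-B$ over all probes. The exceptional values of $D$ contribute at most $\gamma Kw$. Since the instance is a No instance, the terms $w\,\E\lis_p(\omega)$ also contribute at most $\gamma Kw$. It follows that
\[
\sum_{\text{probes}}\text{gain}\ \le\ \sum_{\text{probes}}B+3\gamma KwC\ =\ N-N_0-(1-3\gamma)KwC .
\]
In the open version the registers have no positive eigenvalues, so $|\iota|\le3\gamma KwC\le3\gamma N$. In the closed version they contribute at most $N_0$ to $|\iota|$, so $|\iota|\le N-(1-3\gamma)KwC$. Both claims follow from Lemma~\ref{lem:inertia}.
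\end{proof}

\subsection{The hardness theorem}

\begin{theorem}\label{thm:main}
The following hold even for strongly connected digraphs $G$, on $n$ vertices, that have exactly one self-loop and no other odd cycle.
\begin{enumerate}
\item For every fixed $\varepsilon\in(0,1/4)$, it is $\NP$-hard to distinguish $\sigma(G)\ge n-n^\varepsilon$ from $\sigma(G)\le(1/2+\varepsilon)n$.
\item There is a constant $c>0$ such that it is $\NP$-hard to distinguish stable digraphs from those with $\sigma(G)\le(1-c)n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from Proposition~\ref{prop:words}. For the first item, use the open version with $\gamma=\varepsilon/3$ and $R=(2N_0)^{\lceil1/\varepsilon\rceil}$. The digraph is constructed in polynomial time. Since $n\ge R$, we have $2N_0\le n^\varepsilon$ and $n\ge\max(16,1/\varepsilon)$; in particular, the two cases are disjoint. A Yes instance gives $\sigma(G)\ge n-n^\varepsilon$ by Lemma~\ref{lem:yes}. By Lemma~\ref{lem:no}, a No instance gives
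\[
\sigma(G)\le\frac{n+1}2+\frac{\varepsilon n}2\le\Bigl(\frac12+\varepsilon\Bigr)n .
\]

For the second item, use the closed version with $\gamma=1/6$ and $R=1$. All gadgets have bounded size. There are $C$ probes, $C$ word gadgets and at most $kC$ letter gadgets, so $n\le c'C$ for an absolute constant $c'$. A Yes instance gives a stable digraph, and a No instance gives $\sigma(G)\le n-KwC/2\le(1-1/(2c'))n$.
\end{proof}

\begin{corollary}\label{cor:main}
Unless $\mathrm P=\NP$, there is no $\alpha>1/2$ for which a polynomial-time algorithm always returns a number between $\alpha\,\sigma(G)$ and $\sigma(G)$. Unless $\NP\subseteq\mathrm{BPP}$, every necessary condition for stability that is decidable in $\mathrm{BPP}$ is satisfied by infinitely many strongly connected digraphs with $\sigma(G)\le(1-c)n$, where $c$ is the constant of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
For $\varepsilon<\min(1/4,\alpha-1/2)$ and large $n$, such an algorithm would separate the two cases of Theorem~\ref{thm:main}(1). If a necessary condition held for only finitely many of the stated digraphs, then testing it, and rejecting those exceptions, would separate the two cases of Theorem~\ref{thm:main}(2).
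\end{proof}

\section{Conclusion}

A largest cycle packing yields at least half of the attainable number of stable eigenvalues, and no polynomial-time algorithm guarantees a larger constant fraction unless $\mathrm P=\NP$. The Routh-Hurwitz condition of~\cite{prp} can hold when only $(n+3)/2$ eigenvalues can be made stable. Unless $\NP\subseteq\mathrm{BPP}$, no efficient refinement of it reduces the worst-case loss to $o(n)$.

Two questions are left open. The first is whether the constant $c$ in Theorem~\ref{thm:main} can be taken arbitrarily close to $1/2$. Our construction does not give this, because closing the registers creates poles, and these supply sign changes to the probes in No instances as well. The second concerns the sufficient side of the gap: is it $\NP$-hard to distinguish peelable digraphs from unstable ones?

\end{document}
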